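\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\dimH}{\dim_{\mathrm H}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\begin{center}
{\large\bf Generic finiteness of Walrasian equilibria at all endowments takes exactly $\boldsymbol{\ell m+2}$ derivatives}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
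We consider exchange economies with $\ell\geq2$ goods and $m\geq2$ consumers whose utility functions are of class $C^{k+1}$, $k\geq1$, and satisfy the usual monotonicity, curvature and boundary conditions. We show that having finitely many equilibria at every strictly positive endowment is a residual property of the utility profile, in the Whitney topology, if and only if $k+1\geq\ell m+2$. With fewer derivatives there is a non-empty open set of profiles in which, generically, the endowments with infinitely many equilibria form a non-empty set of Hausdorff dimension exactly $\ell m-k$.

More generally, for a generic profile, the endowments whose equilibria accumulate at $j$ or more prices have dimension at most $\ell m-jk$. This bound is attained, in the same sense, whenever it is non-negative. For a generic profile of $C^2$ utility functions, either equilibrium is unique at every endowment or some endowment has infinitely many equilibria.
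\end{abstract}

\noindent{\em Keywords:} general equilibrium, critical economies, determinacy, genericity, finite differentiability

\vspace{.3cm}

\noindent{\em JEL classification:} C62, D50, D51

\section{Introduction}

We determine how many derivatives are needed for generic preferences to have finitely many Walrasian equilibria at all strictly positive endowments, including the critical ones. Generic means residual in the Whitney topology. With $\ell\geq2$ goods and $m\geq2$ consumers, and under the standard assumptions of the differentiable approach, the answer is that utility functions must be of class $C^{\ell m+2}$. In an Edgeworth box, for example, six derivatives suffice and five do not. Below the threshold there is an open set of preferences in which it is the presence of infinitely many equilibria, at some endowment, that is generic.

Debreu \cite{Debreu70} proved finiteness at almost every endowment when demand is $C^1$. Later work addresses the economies that his theorem leaves out. Allen \cite{Allen84} and Mas-Colell and Nachbar \cite{MN} study generic families of economies. The latter authors show that the number of critical equilibria is finite, so that equilibria are at most countable. Castro, Dakhlia and Gothen \cite{CDG} use maps of finite singularity type to treat critical economies. Castro and Gothen \cite{CG} carry this approach to aggregate excess demand functions (AEDs) of class $C^k$ on the open price simplex, with the Whitney topology.

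The genericity statements of \cite{CG} concern one economy at a time. We ask how far they can be pushed when preferences are chosen first and all endowments are then considered. Let utility be $C^{k+1}$, so that the AED is $C^k$. Our main result, Theorem~\ref{thm:main}, says that, generically, the endowments with infinitely many equilibria have Hausdorff codimension at least $k$. It also says that, for $k\leq\ell m$, the codimension is exactly $k$ on a residual subset of an open set of profiles, and that this open set is dense for the $C^1$ topology. Each further accumulation point of the equilibrium set costs another $k$ dimensions. Thus countability cannot be improved to finiteness when $k\leq\ell m$, and the optimal generic bound on the number of accumulation points is $\lfloor\ell m/k\rfloor$.

For $C^2$ utility functions the phenomenon appears wherever there are critical economies. For a generic profile, every critical endowment is a limit of endowments with infinitely many equilibria (Theorem~\ref{thm:C2}). Our construction also limits what singularity theory can deliver for $C^\infty$ preferences. Generically the AED grows at least like the power $\ell m+1$ of the distance to an equilibrium, and this exponent cannot be lowered (Theorem~\ref{thm:exponent}).

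The main contribution lies in the lower bounds. Their closest predecessor known to us is in real analysis. Darji and Morayne \cite{DM} show that a typical $C^1$ function on an interval is either strictly monotone or has infinite level sets, whereas all level sets of a typical $C^2$ function are finite. There, a single parameter enters additively. In an economy the dependence on endowments is constrained by utility maximisation, and it is not evident that all $\ell m$ of their coordinates are effective. We build an economy with a curve of equilibria along which changes of endowment act, to first order, as arbitrary polynomials of degree less than $\ell m$. Small and rapid oscillations in the marginal utility of one consumer then create equilibria at every scale. The upper bounds use multijet transversality, in the tradition of \cite{MN,CDG}, together with a codimension estimate that is valid in finite differentiability.

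Section~\ref{sec:prelim} sets up the model and reduces the equilibrium conditions to one equation. Section~\ref{sec:lower} constructs infinitely many equilibria and Section~\ref{sec:upper} gives the estimate in the opposite direction. The main theorems are in Section~\ref{sec:main}, and Section~\ref{sec:final} has some closing comments.

\section{Preliminaries and the reduced equation}
\label{sec:prelim}

Throughout, $\ell,m\geq2$, and we put $n=\ell-1$ and $d=\ell m$. Smooth means $C^\infty$. We write prices as $p=(q,1)$ with $q\in\R^n_{++}$, which amounts to a smooth change of coordinates on the open simplex. Endowments $\omega=(\omega_1,\dots,\omega_m)$ range over $\Omega=\R^d_{++}$. Hausdorff dimension is denoted by $\dimH$, with $\dimH\emptyset=-\infty$.

For $1\leq k\leq\infty$, let $\cU_k$ be the set of $C^{k+1}$ functions $u\colon\R^\ell_{++}\to\R$ such that, for every $x$,
\begin{enumerate}
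\item[(U1)] $\nabla u(x)\in\R^\ell_{++}$;
\item[(U2)] $D^2u(x)$ is negative definite on $\nabla u(x)^\perp$;
\item[(U3)] $\{x':u(x')\geq u(x)\}$ is closed in $\R^\ell$.
\end{enumerate}
The space of \emph{profiles} is $\cP_k=(\cU_k)^m$, with the Whitney $C^{k+1}$ topology.

Conditions (U1) and (U2) are open. Given (U1), condition (U3) says that $u(x)\to\inf u$ as $x$ tends to a boundary point of the orthant. It is preserved by perturbations smaller than $\min\{u(x)-\inf u,x_1,\dots,x_\ell\}$. So $\cP_k$ is open in $C^{k+1}(\R^\ell_{++},\R^m)$. It is therefore a Baire space in which smooth profiles are dense \cite[Chapter~2]{Hirsch}.

For $\cI\subset\cP_k$, let $\cO(\cI)$ be the union of all open sets $\cM$ such that $\cM\setminus\cI$ is meagre. The Banach category theorem \cite[Theorem~8.29]{Kechris} says that $\cO(\cI)\setminus\cI$ is meagre. Since the boundary of an open set is nowhere dense,
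\begin{equation}\label{eq:banach}
\overline{\cO(\cI)}\setminus\cI\quad\text{is meagre.}
\end{equation}

Let $x_h(q,\omega)$ be the demand of consumer $h$, and let $z_h\in\R^n$ consist of the first $n$ coordinates of $x_h-\omega_h$. The AED is $z=z_u=\sum_hz_h$. It is of class $C^k$, and its derivatives up to order $k$ are jointly continuous in $(u,q,\omega)$. The equilibrium set $E(u,\omega)=\{q:z_u(q,\omega)=0\}$ is compact. See \cite{MasColell85} for these facts. An equilibrium is \emph{critical} if $D_qz$ is singular there, and an endowment is critical if it has a critical equilibrium. We study the sets
\[
\Omega_j(u)=\{\omega\in\Omega: E(u,\omega)\text{ has at least $j$ accumulation points}\},\qquad j\geq1.
\]
By compactness, $\Omega_1(u)$ is the set of endowments with infinitely many equilibria.

Following Smale \cite{Smale}, we also describe equilibria through the first order conditions. Put $y=(x_1,\dots,x_m,\lambda_1,\dots,\lambda_m,q)$ and
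\[
G_u(y,\omega)=\Big(\big(\nabla u_h(x_h)-\lambda_hp\big)_h,\ \big(p\cdot(x_h-\omega_h)\big)_h,\ \big(\textstyle\sum_h(x_h-\omega_h)_i\big)_{i\leq n}\Big).
\]
The solutions of the square system $G_u=0$ correspond one to one to the equilibria. At a solution write $A=D_yG_u$. The equations of consumer $h$, linearised at fixed $\omega$, are
\begin{equation}\label{eq:lin}
D^2u_h\,\dot x_h=\dot\lambda_hp+\lambda_h(\dot q,0),\qquad p\cdot\dot x_h=-\dot q\cdot z_h.
\end{equation}
By (U2), their matrix in $(\dot x_h,\dot\lambda_h)$, the bordered Hessian, is invertible. Since the last coordinate of $p$ is $1$, a solution has $\dot x_h=0$ if and only if $\dot q=0$. Eliminating the consumers' variables shows that $\dot y\mapsto\dot q$ identifies $\ker A$ with $\ker D_qz$, and that
\begin{equation}\label{eq:elim}
D_\omega G_u\,\eta\in\im A\iff D_\omega z\,\eta\in\im D_qz .
\end{equation}
Moreover $D_\omega z$ is onto, as one sees by changing $\omega_1$ at constant wealth.

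For $\nu\in\R^\ell$ let $\hat\nu=(\nu,0,\dots,0)$, so that $\hat\nu\cdot y=\nu\cdot x_1$.

\begin{lemma}\label{lem:nu}
If $A$ is singular, there is $\nu\in\R^\ell$ with $\hat\nu\notin\im A$ and $\hat\nu\notin(\ker A)^\perp$.
\end{lemma}

\begin{proof}
A non-zero vector in $\ker A$ has $\dot q\neq0$, and hence $\dot x_1\neq0$. A non-zero vector $((\xi_h)_h,(\beta_h)_h,\pi)$ orthogonal to $\im A$ satisfies
\[
D^2u_h\,\xi_h+\beta_hp+(\pi,0)=0,\qquad p\cdot\xi_h=0\qquad\text{for all }h.
\]
If $\xi_1=0$, then $\beta_1=0$ and $\pi=0$, and (U2) forces all $\xi_h$ and $\beta_h$ to vanish. So $\xi_1\neq0$. Choose $\nu$ orthogonal to neither $\dot x_1$ nor $\xi_1$.
\end{proof}

We now ration the first consumer by imposing $\nu\cdot x_1=\tau$, and record the multiplier $f$ of this constraint:
\begin{equation}\label{eq:ration}
G_u(y,\omega)=f\hat\nu,\qquad\hat\nu\cdot y=\tau.
\end{equation}

\begin{lemma}\label{lem:reduced}
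Let $k<\infty$ and let $y^0$ be an equilibrium of $(u^0,\omega^0)\in\cP_k\times\Omega$ with $\dim\ker A=1$. Take $\nu$ as in Lemma~\ref{lem:nu} and put $\tau^0=\hat\nu\cdot y^0$. There are an open neighbourhood $\cV$ of $u^0$, a compact interval $I$ centred at $\tau^0$ and a compact ball $K$ centred at $\omega^0$ such that, for $(u,\tau,\omega)\in\cV\times I\times K$, system \eqref{eq:ration} has a unique solution $(y_u(\tau,\omega),f_u(\tau,\omega))$ near $(y^0,0)$. The map $u\mapsto f_u\in C^k(I\times K)$ is continuous and has the following properties.
\begin{enumerate}
\item[(a)] The price component of $y_u$ maps the zeros of $f_u(\cdot,\omega)$ continuously and injectively into $E(u,\omega)$.
\item[(b)] At a zero that gives a critical equilibrium, $\partial_\tau f_u=0$, $D_\omega f_u\neq0$, and
$\ker D_\omega f_u=\{\eta:D_\omega z\,\eta\in\im D_qz\}$.
\item[(c)] Let $u\in\cV$. For every smooth $\psi\colon\R\to\R$ with $\norm{\psi}_{C^k}$ small enough there is $u^\psi\in\cV$, with $u^\psi-u$ smooth, such that
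\[
f_{u^\psi}(\tau,\omega)=f_u(\tau,\omega)+\psi(\tau)\quad\text{on }I\times K.
\]
Moreover $u^\psi\to u$ as $\norm{\psi}_{C^k}\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $A\dot y=\dot f\hat\nu$ and $\hat\nu\cdot\dot y=0$. Then $\dot f=0$ because $\hat\nu\notin\im A$. Next, $\dot y=0$ because $\hat\nu$ is not orthogonal to the line $\ker A$. So the Jacobian of \eqref{eq:ration} in $(y,f)$ is invertible. The implicit function theorem, with $u$ as a continuous parameter, gives a unique solution in a relatively compact open neighbourhood $Y$ of $(y^0,0)$, with the stated continuity. We may assume that the Jacobian remains invertible.

A zero of $f_u$ solves $G_u=0$. Its price determines $x_1$ and hence $\tau$. This proves (a).

In the situation of (b), $A$ is singular and the Jacobian of \eqref{eq:ration} is invertible, so $\hat\nu\notin\im A$. Differentiation gives
\[
A\,\partial_\tau y_u=(\partial_\tau f_u)\hat\nu,\qquad A\,D_\omega y_u\,\eta+D_\omega G_u\,\eta=(D_\omega f_u\,\eta)\hat\nu .
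\]
Now (b) follows from \eqref{eq:elim} and the surjectivity of $D_\omega z$.

For (c), take a smooth function $\chi$ with compact support in $\R^\ell_{++}$ that equals $1$ on the $x_1$-projection of $Y$. Replace $u_1$ by
\[
u_1(x)+\chi(x)\int_{\tau^0}^{\nu\cdot x}\psi(t)\,dt .
\]
The change is supported in a fixed compact set and has $C^{k+1}$ norm $O(\norm{\psi}_{C^k})$. On $Y$ it adds $\psi(\hat\nu\cdot y)\hat\nu$ to $G_u$. Hence $(y_u,f_u+\psi)$ solves the new system, and it lies in $Y$ when $\psi$ is small.
\end{proof}

We call $f_u=0$ the \emph{reduced equation}.

\section{Creating infinitely many equilibria}
\label{sec:lower}

We first show that degenerate zeros of the reduced equation lead to accumulating equilibria, provided that endowments control enough derivatives. We then construct an economy in which endowments control as many derivatives as their number allows.

\begin{proposition}\label{prop:accum}
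In the setting of Lemma~\ref{lem:reduced}, let $\theta^0_1,\dots,\theta^0_j$ be distinct interior points of $I$ such that
\begin{enumerate}
\item[(i)] $\partial_\tau^if_{u^0}(\theta_a^0,\omega^0)=0$ for $1\leq a\leq j$ and $0\leq i\leq k$;
\item[(ii)] the $jk$ linear forms $D_\omega\partial_\tau^if_{u^0}(\theta_a^0,\omega^0)$, for $1\leq a\leq j$ and $0\leq i<k$, are independent.
\end{enumerate}
Let $O$ be a neighbourhood of $\omega^0$. Then every neighbourhood of $u^0$ contains a non-empty open set $\cM$ such that
\[
\dimH(\Omega_j(u)\cap O)\geq d-jk
\]
for all $u$ in a residual subset of $\cM$.
\end{proposition}

\begin{proof}
A \emph{box} is a product of non-degenerate compact intervals with rational endpoints. The only box in $\R^0$ is a point.

\medskip\noindent\emph{Step 1: prescribing the zeros.}
By (ii) we can split the coordinates as $\omega=(v,s)\in\R^{jk}\times\R^{d-jk}$ so that the system
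\begin{equation}\label{eq:nodes}
\partial_\tau^if_u(\theta_a,v,s)=0,\qquad1\leq a\leq j,\quad0\leq i<k,
\end{equation}
has an invertible derivative in $v$ at $(u^0,\theta^0,\omega^0)$. Only derivatives of $f_u$ of order at most $k$ are involved, so the implicit function theorem applies. It gives a solution $\omega_u(\theta,s)\in O\cap K$, with second component $s$, which is continuous in $(u,\theta,s)\in\cV_0\times T\times S$. Here $\cV_0\subset\cV$ is an arbitrarily small open neighbourhood of $u^0$, and $T$ and $S$ are boxes with $\theta^0$ and $s^0$ in their interiors. We take the sides of $T$ to be disjoint subsets of the interior of $I$.

We may assume that, as a function of $v$, the left side of \eqref{eq:nodes} has a uniformly Lipschitz inverse on a ball containing these solutions. Hence, for small $\psi$,
\begin{equation}\label{eq:lip}
\norm{\omega_{u^\psi}(\theta,s)-\omega_u(\theta,s)}\leq C\norm{\psi}_{C^{k-1}} .
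\end{equation}
Put
\[
F_u(\tau;\theta,s)=f_u(\tau,\omega_u(\theta,s)),\qquad
H_u(\theta,s)=\big(\partial_\tau^kF_u(\theta_a;\theta,s)\big)_{a=1}^j .
\]

Call a box $Q\subset T$ \emph{trapping} for $(u,s)$ if, for each $a$, the $a$th coordinate of $H_u(\cdot,s)$ is negative on the face of $Q$ where $\theta_a$ is smallest and positive on the opposite face. In that case $H_u(\cdot,s)$ has no zero on the boundary of $Q$. By the Poincar\'e--Miranda theorem it has a zero in $Q$.

For an integer $r\geq1$, call $Q$ \emph{$r$-oscillating} for $(u,s)$ if it is trapping and, for all $\theta\in Q$ and all $a$, the function $F_u(\cdot;\theta,s)$ takes both positive and negative values on $I\cap(\theta_a,\theta_a+1/r)$. Since $Q$ is compact, both properties are open in $(u,s)$.

\medskip\noindent\emph{Step 2: adding an oscillation.}
Let $u\in\cV_0$, let $Q\subset T$ be a box, and let $Z\subset(\operatorname{int}Q)\times S$ be a compact set on which $H_u=0$. Let $r\geq1$. We claim that every neighbourhood of $u$ contains a profile $u'$ such that, for each $(\theta^*,s)\in Z$, some box $Q'\subset Q$ is $r$-oscillating for $(u',s)$.

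Choose a smooth function $P$ of period $1$ with $P(t)=t^{k+1}$ near $0$, $P(1/3)=1$ and $P(2/3)=-1$. Define
\[
R(t,t')=\int_{t'}^t\frac{(t-\xi)^{k-1}}{(k-1)!}P^{(k)}(\xi)\,d\xi ,
\]
so that $R(t,0)=P(t)$. Fix a rational $b\in(0,1/3)$ so small that $P(t)=t^{k+1}$ on $[-b,b]$ and
\[
R(1/3,t')>1/2,\qquad R(2/3,t')<-1/2\qquad\text{for }|t'|\leq b.
\]
For integers $N\geq1$ let
\[
\psi_N(\tau)=\epsilon N^{-k}P(N\tau),\qquad u_N=u^{\psi_N}.
\]
Since $\norm{\psi_N}_{C^k}\leq\epsilon\norm{P}_{C^k}$, we can fix $\epsilon>0$ so that every $u_N$ is defined and lies in $\cV_0$ and in the given neighbourhood. Note that $\norm{\psi_N}_{C^{k-1}}\to0$ as $N\to\infty$.

Given $(\theta^*,s)\in Z$, choose $\bar\theta\in(N^{-1}\mathbb Z)^j$ with $|\bar\theta_a-\theta^*_a|\leq1/N$ for all $a$, and set
\[
Q'=\bar\theta+[-b/N,b/N]^j.
\]
For large $N$, independently of the point of $Z$, we have $Q'\subset Q$. All limits below are uniform in $(\theta^*,s)\in Z$, $\theta\in Q'$ and $|t|\leq1$.

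By \eqref{eq:lip} and the uniform continuity of $\omega_u$, we have $\omega_{u_N}(\theta,s)-\omega_u(\theta^*,s)\to0$. Since $\partial_\tau^kf_u$ is uniformly continuous and $H_u(\theta^*,s)=0$, it follows that
\begin{equation}\label{eq:top}
\partial_\tau^kF_{u_N}(\bar\theta_a+t/N;\theta,s)=\epsilon P^{(k)}(t)+o(1).
\end{equation}
As $P^{(k)}(\pm b)=\pm(k+1)!\,b$, the box $Q'$ is trapping for large $N$.

Write $\theta_a=\bar\theta_a+t_a/N$, where $|t_a|\leq b$. By \eqref{eq:nodes}, the derivatives of $F_{u_N}(\cdot;\theta,s)$ of orders $0,\dots,k-1$ vanish at $\theta_a$. Taylor's formula with integral remainder and \eqref{eq:top} give
\[
N^kF_{u_N}(\bar\theta_a+t/N;\theta,s)=\epsilon R(t,t_a)+o(1).
\]
For large $N$ this is positive at $t=1/3$ and negative at $t=2/3$, and both points lie in $I\cap(\theta_a,\theta_a+1/r)$. This proves the claim, with $u'=u_N$.

\medskip\noindent\emph{Step 3: iteration.}
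Let $Q\subset T$ and $S'\subset S$ be boxes. Let $\cM(Q,S')$ be the set of $u\in\cV_0$ such that $Q$ is trapping for $(u,s)$ for all $s\in S'$. Let $\cN_r(Q,S')$ consist of those $u\in\cM(Q,S')$ such that, for each $s\in S'$, some box in $Q$ is $r$-oscillating for $(u,s)$. Both sets are open because $S'$ is compact.

For $u\in\cM(Q,S')$, the zeros of $H_u$ in $Q\times S'$ form a compact subset of $(\operatorname{int}Q)\times S'$ that projects onto $S'$. By Step~2, $\cN_r(Q,S')$ is dense in $\cM(Q,S')$. Therefore
\[
\mathcal B=\bigcup_{Q,S',r}\big(\cM(Q,S')\setminus\cN_r(Q,S')\big)
\]
is meagre. By (i), Step~2 also applies to $u^0$, with $Q=T$ and $Z=\{(\theta^0,s^0)\}$. Since trapping is an open property, some set $\cM=\cM(Q_0,S_0)$ is non-empty.

Let $u\in\cM\setminus\mathcal B$ and $s\in S_0$. Suppose that $Q_{r-1}$ is trapping for $(u,s)$, as $Q_0$ is. Then $u\in\cM(Q_{r-1},S')$ for some box $S'$ containing $s$. Since $u\notin\mathcal B$, there is a box $Q_r\subset Q_{r-1}$ that is $r$-oscillating for $(u,s)$. We obtain a nested sequence of boxes, and we take $\theta\in\bigcap_rQ_r$.

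At the endowment $\omega=\omega_u(\theta,s)$, the function $f_u(\cdot,\omega)$ vanishes at each $\theta_a$. It also has a zero in $(\theta_a,\theta_a+1/r)$ for every $r$. By Lemma~\ref{lem:reduced}(a), $\omega\in\Omega_j(u)$. Thus the image of $\Omega_j(u)\cap O$ under $(v,s)\mapsto s$ contains the box $S_0\subset\R^{d-jk}$, which gives the bound on the dimension.
\end{proof}

Our example uses consumers whose expenditure functions are locally of the polar form of Gorman \cite{Gorman}. The next lemma inserts such a function into given preferences. Gradients of functions of prices are taken with respect to $q$.

\begin{lemma}\label{lem:gorman}
Let $u\in\cU_k$ and suppose that $\nabla u(x^*)$ is proportional to $(q^*,1)$. Let $\Gamma$ and $g$ be smooth functions near $q^*$, with $\Gamma(q^*)=0$ and $D^2\Gamma(q^*)$ positive definite. Suppose that
\[
\omega^*=x^*+\big(\nabla\Gamma(q^*),-q^*\cdot\nabla\Gamma(q^*)\big)\in\R^\ell_{++}.
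\]
Then every Whitney $C^1$ neighbourhood of $u$ contains some $u'\in\cU_k$, smooth near $x^*$, with the following properties. Its demand at price $q^*$ and endowment $\omega^*$ is $x^*$. For $(q,\eta)$ near $(q^*,0)$, its excess demand for the first $n$ goods at price $q$ and endowment $\omega^*+\eta$ is
\begin{equation}\label{eq:gorman}
(\Gamma+p\cdot\eta)\nabla g-\nabla(\Gamma+p\cdot\eta).
\end{equation}
\end{lemma}

\begin{proof}
Define
\[
e(q,t)=p\cdot\omega^*-\Gamma(q)+t\exp g(q),\qquad X(q,t)=(\nabla e,\ e-q\cdot\nabla e).
\]
Then $X(q^*,0)=x^*$, $p\cdot X=e$, $p\cdot D_qX=0$ and $p\cdot\partial_tX=\exp g$. At $(q^*,0)$ the first $n$ rows of $D_qX$ form the matrix $-D^2\Gamma(q^*)$. So $X$ is a local diffeomorphism, and $\tilde u(X(q,t))=t$ defines a smooth function near $x^*$. Its gradient is
\[
\nabla\tilde u(X(q,t))=\exp(-g(q))\,p.
\]
Every non-zero vector orthogonal to $\nabla\tilde u(x^*)$ has the form $\xi=D_qX\,\dot q$ with $\dot q\neq0$. Differentiating the last identity gives
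\[
\xi\cdot D^2\tilde u(x^*)\,\xi=-\exp(-g(q^*))\;\dot q\cdot D^2\Gamma(q^*)\,\dot q<0.
\]
After an increasing affine transformation, $\tilde u$ has the same value and gradient as $u$ at $x^*$.

We glue the two functions with a logarithmic cut-off. Let $\chi\colon\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $\rho>0$ put
\[
\chi_\rho(x)=\chi\Big(\frac{\log\norm{x-x^*}}{\log\rho}\Big),\qquad u'=u+\chi_\rho(\tilde u-u),
\]
with $\chi_\rho(x^*)=1$. Thus $u'=\tilde u$ for $\norm{x-x^*}\leq\rho^2$ and $u'=u$ for $\norm{x-x^*}\geq\rho$. For $i=1,2$ we have $\norm{D^i\chi_\rho}\leq C\norm{x-x^*}^{-i}/|\log\rho|$. Also $\tilde u-u=O(\norm{x-x^*}^2)$, with gradient $O(\norm{x-x^*})$. Hence, uniformly on the ball of radius $\rho$,
\[
\nabla u'=\nabla u(x^*)+o(1),\qquad
D^2u'=(1-\chi_\rho)D^2u(x^*)+\chi_\rho D^2\tilde u(x^*)+o(1)
\]
as $\rho\to0$. Convex combinations of these two Hessians are uniformly negative definite on $\nabla u(x^*)^\perp$. So $u'$ satisfies (U1) and (U2) for small $\rho$. It tends to $u$ in the Whitney $C^1$ topology, so it also satisfies (U3).

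Finally, take $t=(\Gamma+p\cdot\eta)\exp(-g)$. The bundle $X(q,t)$ costs $p\cdot(\omega^*+\eta)$ and satisfies the first order conditions for $u'$. It is therefore the demand, and this gives \eqref{eq:gorman}.
\end{proof}

\begin{proposition}\label{prop:example}
Let $1\leq k\leq\infty$. Every Whitney $C^1$ neighbourhood of a profile in $\cP_k$ contains a profile $u^0\in\cP_k$ with the following properties. At some endowment $\omega^0$ it has an equilibrium with $\dim\ker A=1$. The function $f_{u^0}$ is smooth near $(\tau^0,\omega^0)$, and $f_{u^0}(\cdot,\omega^0)$ vanishes identically near $\tau^0$. Whenever $jr\leq d$ and $\theta_1,\dots,\theta_j$ are distinct points near $\tau^0$, the forms
\[
D_\omega\partial_\tau^if_{u^0}(\theta_a,\omega^0),\qquad1\leq a\leq j,\quad0\leq i<r,
\]
are linearly independent.
\end{proposition}

\begin{proof}
Fix a price $q^*$. For each consumer of the given profile let $x_h^*$ be the demand at $q^*$ with unit wealth. Use the price coordinates
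\[
\sigma=q_1-q_1^*,\qquad w_i=q_i-q_i^*-\sigma^i\quad(2\leq i\leq n).
\]
The set $w=0$ is the curve $c(\sigma)=q^*+(\sigma,\sigma^2,\dots,\sigma^n)$. When $n=1$ there are no variables $w_i$.

For $1\leq h\leq m$ put $b_h(\sigma)=\sigma^{(h-1)\ell}$, and let $g_h(\sigma)$ be a primitive of $b_h$. For $h\geq2$ put $\gamma_h(\sigma)=\sigma^2/2-2\sigma$. Define $\gamma_1$ by the linear differential equation
\begin{equation}\label{eq:ode}
\sum_{h=1}^m(b_h\gamma_h-\gamma_h')=0,\qquad\gamma_1(0)=0.
\end{equation}
Evaluating this equation and its derivative at $0$ gives $\gamma_1'(0)=2(m-1)$ and $\gamma_1''(0)=m-1>0$. So, for $\epsilon>0$, each function
\[
\Gamma_h=\epsilon\big(\gamma_h(\sigma)+\tfrac12\norm{w}^2\big)
\]
vanishes at $q^*$ and has a positive definite Hessian there. For small $\epsilon$, Lemma~\ref{lem:gorman} applies to $(x_h^*,\Gamma_h,g_h)$ for every $h$. It yields a profile $u^0$ in the given neighbourhood and an endowment $\omega^0$.

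By \eqref{eq:gorman} and \eqref{eq:ode}, near $q^*$ we have
\[
z(q,\omega^0)=\frac\epsilon2\norm{w}^2\Big(\sum_hb_h\Big)\nabla\sigma-\epsilon m\sum_{i=2}^nw_i\nabla w_i .
\]
Hence $c(\sigma)$ is an equilibrium for every small $\sigma$. At this price $D_qz=-\epsilon m\sum_i\nabla w_i\nabla w_i^{\mathsf T}$. Its kernel is spanned by $c'(\sigma)$ and its image is $c'(\sigma)^\perp$.

For a change of endowment $\eta=(\eta_1,\dots,\eta_m)$ put $L_h(\sigma)=(c(\sigma),1)\cdot\eta_h$. As $\eta_h$ ranges over $\R^\ell$, the polynomial $L_h$ ranges over all polynomials of degree less than $\ell$. By \eqref{eq:gorman},
\[
(\Lambda\eta)(\sigma):=c'(\sigma)\cdot D_\omega z(c(\sigma),\omega^0)\,\eta=\sum_{h=1}^m\big(\sigma^{(h-1)\ell}L_h(\sigma)-L_h'(\sigma)\big).
\]
Taking $L_h=\sigma^i$ for one consumer, and zero for the others, gives a monic polynomial of degree $(h-1)\ell+i$. Every degree from $0$ to $d-1$ occurs in this way. Therefore $\Lambda$ is an isomorphism from $\R^d$ onto the polynomials of degree less than $d$.

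It remains to pass to the reduced equation, which is smooth near $(\tau^0,\omega^0)$ because each $u_h^0$ is smooth near $x_h^*$. Let $y(\sigma)$ be the solution of $G_{u^0}(y,\omega^0)=0$ with price $c(\sigma)$. Then $y'(0)$ spans $\ker A$, so $\tau(\sigma)=\hat\nu\cdot y(\sigma)$ is a local diffeomorphism. By uniqueness, $f_{u^0}(\tau(\sigma),\omega^0)=0$. By Lemma~\ref{lem:reduced}(b), the forms $D_\omega f_{u^0}(\tau(\sigma),\omega^0)$ and $\eta\mapsto(\Lambda\eta)(\sigma)$ have the same kernel. Thus
\[
D_\omega f_{u^0}(\tau(\sigma),\omega^0)\,\eta=\kappa(\sigma)\,(\Lambda\eta)(\sigma),\qquad\kappa(\sigma)\neq0 .
\]
Choosing $\eta$ with $\Lambda\eta=1$ shows that $\kappa$ is smooth.

By Hermite interpolation, a polynomial of degree less than $d$ can have arbitrary derivatives of orders $0,\dots,r-1$ at $j$ distinct points if $jr\leq d$. This surjectivity is preserved by multiplication by $\kappa$ and by the change of variable from $\sigma$ to $\tau$. The stated independence follows.
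\end{proof}

\section{Isolating equilibria}
\label{sec:upper}

We need a condition on the Taylor polynomial of order $r$ that isolates a zero, together with the codimension of the set where it fails. We use a growth condition of the kind familiar from the theory of sufficient jets \cite{Kuo}.

Let $J^r$ be the space of polynomial maps $\R^n\to\R^n$ of degree at most $r$. Define
\[
B_r=\Big\{F\in J^r:\liminf_{\xi\to0}\frac{\norm{F(\xi)}}{\norm{\xi}^r}=0\Big\},\qquad W_r=\overline{B_r}.
\]
Write $j^r_qz\in J^r$ for the Taylor polynomial of $\xi\mapsto z(q+\xi,\omega)$. If $z$ is $C^r$ and $j^r_qz\notin W_r$, then Taylor's theorem gives $c>0$ such that
\begin{equation}\label{eq:growth}
\norm{z(q+\xi,\omega)}\geq c\norm{\xi}^r\qquad\text{for small }\xi .
\end{equation}
In particular, $q$ is not an accumulation point of equilibria. Composition with a local diffeomorphism of $(\R^n,0)$ induces a linear automorphism of $J^r$ that preserves $B_r$, and hence $W_r$.

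We use the following facts about semialgebraic sets \cite{BCR}. Such a set $B$ is a finite union of smooth submanifolds. If it is non-empty, then $\dim(\overline B\setminus B)<\dim B$. The dimension of $B$ is at most that of its image under a linear map plus the largest dimension of a fibre. By the Tarski--Seidenberg theorem, $B_r$, $W_r$ and the sets in the next proof are semialgebraic.

\begin{lemma}\label{lem:codim}
The set $W_r$ has codimension at least $n+r$ in $J^r$.
\end{lemma}

\begin{proof}
It suffices to treat $B_r$. The set $B_0=\{0\}$ has codimension $n$. For $r\geq1$, truncation maps $B_r$ into $B_{r-1}$. By induction, it is enough to show that $B_r$ meets each fibre of the truncation $J^r\to J^{r-1}$ in a set of measure zero.

Let $C_i=\{\xi\neq0:|\xi_i|=\max_{i'}|\xi_{i'}|\}$. Define $B_r^i$ like $B_r$, but with $\xi$ restricted to $C_i$. Then $B_r=\bigcup_iB_r^i$. Fix $F\in J^r$. For $v\in\R^n$, the map $F-\xi_i^rv$ belongs to $B_r^i$ exactly when $(0,v)$ is in the closure of the graph
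\[
\{(\xi,F(\xi)/\xi_i^r):\xi\in C_i\}.
\]
This graph has dimension $n$ and contains no point of the form $(0,v)$. So these vectors $v$ form a set of dimension less than $n$. Fubini's theorem on the fibre completes the proof.
\end{proof}

With few consumers, changes in utility do not produce arbitrary changes in the AED. The next lemma shows that they do so to first order once changes of price coordinates are allowed. Part (a) is a form of the classical Slutsky restrictions on aggregate demand \cite{Diewert,GP}. Part (b) is an infinitesimal version of the rescaling of individual excess demand in Debreu \cite{Debreu74} and \cite[Theorem~3.1]{CG}.

\begin{lemma}\label{lem:span}
Let $u$ be a smooth profile and fix $\omega$ and a price $q^0$.
\begin{enumerate}
\item[(a)] At $q^0$, the columns of $D_qz$ and the vectors $z_1,\dots,z_m$ span $\R^n$.
\item[(b)] Let $\mu$ be a smooth function near $q^0$ and fix $h$. There is a smooth $\varphi$, with compact support in any prescribed neighbourhood of $x_h(q^0,\omega)$, such that replacing $u_h$ by $u_h+t\varphi$ gives $\partial_tz|_{t=0}=\mu z_h$ near $q^0$.
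\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $\dot q\neq0$ be orthogonal to all the $z_h$. In \eqref{eq:lin} we then have $p\cdot\dot x_h=0$ and $\dot x_h\neq0$. Hence
\[
0>\dot x_h\cdot D^2u_h\,\dot x_h=\lambda_h\,\dot q\cdot D_qz_h\,\dot q .
\]
Dividing by $\lambda_h$ and summing shows that $\dot q$ is not orthogonal to $\im D_qz$.

For (b), the map $q\mapsto x_h(q,\omega)$ is an immersion, so near $q^0$ its image is a hypersurface. Put $\zeta=x_h-\omega_h$ and $V=D^2u_h\,\zeta+\lambda_hp$. By \eqref{eq:lin} and $p\cdot\zeta=0$,
\[
V\cdot\dot x_h=\lambda_h\,\dot q\cdot z_h-\lambda_h\,\dot q\cdot z_h=0.
\]
So $V$ is normal to the hypersurface. Multiplying a local defining function of the hypersurface by a suitable smooth function and a cut-off, we obtain $\varphi$ with $\nabla\varphi(x_h(q,\omega))=-\mu V$ near $q^0$. The derivative of demand in $t$ is determined by
\[
D^2u_h\,\partial_tx_h+\nabla\varphi=(\partial_t\lambda_h)p,\qquad p\cdot\partial_tx_h=0 .
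\]
The unique solution is $\partial_tx_h=\mu\zeta$ and $\partial_t\lambda_h=-\mu\lambda_h$.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $j,r\geq1$ be integers and let $r\leq k\leq\infty$. For a residual set of $u\in\cP_k$, the endowments at which $j^r_qz_u\in W_r$ for at least $j$ distinct prices $q$ form a set of Hausdorff dimension at most $d-jr$. In particular this set is empty if $jr>d$.
\end{proposition}

\begin{proof}
Let $M$ be the manifold of tuples $(q^1,\dots,q^j,\omega)$ with distinct prices. It has dimension $jn+d$. Let $Z(u)\subset M$ be the set on which all $j$ Taylor polynomials belong to $W_r$, and let $\pi\colon M\to\Omega$ be the projection. Fix a compact set $C\subset M$. Since $W_r$ is closed, the condition that $Z(u)\cap C$ lie in a given open set is open in $u$.

We show that $\dimH\pi(Z(u)\cap C)\leq d-jr$ for a dense set of profiles. Start with a smooth $u$. Consider $u^t=u+\sum_it_i\varphi_i$, for finitely many smooth maps $\varphi_i\colon\R^\ell_{++}\to\R^m$ with compact support. Let $\phi_1,\dots,\phi_j\in J^r$ fix the origin and be close to the identity. Define $\Psi(q^1,\dots,q^j,\omega;t,\phi)\in(J^r)^j$ to be the tuple of Taylor polynomials at $0$ of the maps
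\[
\xi\mapsto z_{u^t}(q^a+\phi_a(\xi),\omega),\qquad1\leq a\leq j .
\]

Consider the derivative of $\Psi$ at a point of $M$, with $t=0$ and $\phi_a=\mathrm{id}$. By Lemma~\ref{lem:span}(a), the matrix $(D_qz\mid z_1,\dots,z_m)$ has a smooth right inverse near $q^a$. So every smooth germ at $q^a$ with values in $\R^n$ can be written as
\[
D_qz\,v+\sum_h\mu_hz_h
\]
for a smooth vector field $v$ and smooth functions $\mu_h$. The Taylor polynomial of the first term is obtained by varying $q^a$ and $\phi_a$. That of the second is obtained from Lemma~\ref{lem:span}(b). Distinct prices give each consumer distinct bundles, because the gradient of utility determines the price. The variations for different $a$ can therefore be made independently. Thus finitely many $\varphi_i$ make $\Psi$ a submersion at the given point.

By compactness, a single finite list makes $\Psi$ a submersion on $M'\times T'$. Here $M'$ is an open neighbourhood of $C$, and $T'$ is a neighbourhood of $(0,\mathrm{id})$ in the space of $(t,\phi)$. By Lemma~\ref{lem:codim}, $(W_r)^j$ is a finite union of manifolds of codimension at least $j(n+r)$. By the parametric transversality theorem \cite[Chapter~3]{Hirsch}, for almost every $(t,\phi)\in T'$ the map $\Psi(\cdot;t,\phi)$ is transverse to all of them on $M'$.

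Since $W_r$ is invariant under changes of coordinates, the preimage of $(W_r)^j$ under this map is $Z(u^t)\cap M'$. This set is therefore a finite union of manifolds of dimension at most $jn+d-j(n+r)=d-jr$. As $u^t\to u$ when $t\to0$, density follows.

If $jr>d$, we conclude that $Z(u)\cap C$ is empty for an open and dense set of profiles. Otherwise, fix rational numbers $\delta>d-jr$ and $\epsilon>0$. Consider the profiles for which the compact set $\pi(Z(u)\cap C)$ is covered by finitely many open balls whose radii satisfy $\sum_i\rho_i^\delta<\epsilon$. They form an open and dense set. Intersecting over $\delta$, $\epsilon$ and a countable family of compact sets $C$ covering $M$ proves the proposition.
\end{proof}

\section{The threshold for finiteness}
\label{sec:main}

Recall that $\ell,m\geq2$ and that profiles in $\cP_k$ consist of $C^{k+1}$ functions satisfying (U1)--(U3).

\begin{theorem}\label{thm:main}
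Let $j,k\geq1$ be integers.
\begin{enumerate}
\item[(a)] For a residual set of $u\in\cP_k$ we have $\dimH\Omega_j(u)\leq\ell m-jk$. In particular, $\Omega_j(u)$ is empty if $jk>\ell m$.
\item[(b)] If $jk\leq\ell m$, there is an open set $\cM\subset\cP_k$, dense for the Whitney $C^1$ topology, such that
\[
\Omega_j(u)\neq\emptyset\qquad\text{and}\qquad\dimH\Omega_j(u)=\ell m-jk
\]
for all $u$ in a residual subset of $\cM$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:growth}, every accumulation point $q$ of $E(u,\omega)$ has $j^k_qz\in W_k$. So (a) follows from Proposition~\ref{prop:upper} with $r=k$.

For (b), let $\cI=\{u:\dimH\Omega_j(u)\geq d-jk\}$ and $\cM=\cO(\cI)$. Take a non-empty subset of $\cP_k$ that is open for the Whitney $C^1$ topology. It contains a profile $u^0$ as in Proposition~\ref{prop:example}. This profile satisfies the hypotheses of Proposition~\ref{prop:accum} at any $j$ distinct points near $\tau^0$. The given set is also open in $\cP_k$, so it meets $\cM$. By \eqref{eq:banach} and part (a), equality holds on a residual subset of $\cM$.
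\end{proof}

\begin{corollary}\label{cor:threshold}
Let $1\leq k\leq\infty$. The profiles with finitely many equilibria at every $\omega\in\Omega$ form a residual subset of $\cP_k$ if and only if $k+1\geq\ell m+2$.

For finite $k$ and a residual set of profiles, every equilibrium set is at most countable and has at most $\lfloor\ell m/k\rfloor$ accumulation points. No smaller bound holds on a residual set.
\end{corollary}

\begin{proof}
If $k\geq d+1$, apply Proposition~\ref{prop:upper} with $j=1$ and $r=d+1$. For a residual set of profiles all equilibria are isolated, and hence finite in number. If $k\leq d$, Theorem~\ref{thm:main}(b) with $j=1$ shows that finiteness fails on a residual subset of a non-empty open set. Since $\cP_k$ is a Baire space, finiteness is not residual.

The bound on accumulation points and its optimality follow in the same way from parts (a) and (b) of the theorem. A subset of $\R^n$ with finitely many accumulation points is at most countable.
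\end{proof}

For $C^2$ utility functions, any critical economy can take the place of our example.

\begin{theorem}\label{thm:C2}
For a residual set of $u\in\cP_1$, every neighbourhood $O$ of a critical endowment satisfies
\[
\dimH(\Omega_1(u)\cap O)=\ell m-1.
\]
Consequently, for these profiles, either equilibrium is unique at every $\omega\in\Omega$, or some $\omega\in\Omega$ has infinitely many equilibria.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}(a). For the lower bound it suffices to treat one set $O$ from a countable base of $\Omega$. Let $\cI=\{u:\dimH(\Omega_1(u)\cap O)\geq d-1\}$. By \eqref{eq:banach}, it is enough to show that every profile $u$ with a critical equilibrium at some $\omega^0\in O$ belongs to $\overline{\cO(\cI)}$.

Suppose first that $\dim\ker A\geq2$ at this equilibrium. Let $x_1^0$ be the bundle of the first consumer and take $\nu$ from Lemma~\ref{lem:nu}. Add to $u_1$ the function $\frac t2(\nu\cdot(x-x_1^0))^2$, cut off away from $x_1^0$, with $t\neq0$ small. The equilibrium is unchanged and $A$ becomes $A+t\hat\nu\hat\nu^{\mathsf T}$. Since $\hat\nu\notin\im A$, the new kernel is $\ker A\cap\hat\nu^\perp$, whose dimension is smaller by one. Repeating if necessary, we find profiles $u^0$ arbitrarily close to $u$ with $\dim\ker A=1$.

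By Lemma~\ref{lem:reduced}(b), each such $u^0$ satisfies the hypotheses of Proposition~\ref{prop:accum} with $j=k=1$ and $\theta_1^0=\tau^0$. Hence $u\in\overline{\cO(\cI)}$.

Finally, suppose that a profile has no critical endowment. The number of equilibria is then locally constant on the connected set $\Omega$ \cite{Debreu70}. At a Pareto optimal endowment the only equilibrium is the one without trade, so this number is one.
\end{proof}

Above the threshold, the same example determines how degenerate an equilibrium of a generic profile can be.

\begin{theorem}\label{thm:exponent}
Let $\ell m+1\leq k\leq\infty$. For a residual set of $u\in\cP_k$, every equilibrium $q^0$ at every $\omega\in\Omega$ satisfies
\[
\norm{z_u(q,\omega)}\geq c\norm{q-q^0}^{\ell m+1}
\]
for some $c>0$ and all $q$ near $q^0$. There is a non-empty open set of profiles each of which has, at some endowment, an equilibrium where this fails for every smaller exponent.
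\end{theorem}

\begin{proof}
The first statement follows from \eqref{eq:growth} and Proposition~\ref{prop:upper}, with $j=1$ and $r=d+1$.

For the second, take $u^0\in\cP_k$ from Proposition~\ref{prop:example} and form the reduced equation in $\cP_{d+1}$. Apply Lemma~\ref{lem:reduced}(c) with a small $\psi$ equal to $\epsilon(\tau-\tau^0)^{d+1}$ near $\tau^0$, where $\epsilon>0$. The resulting profile is in $\cP_k$, and the $C^1$ map
\[
(\tau,\omega)\mapsto\big(f,\partial_\tau f,\dots,\partial_\tau^df\big)\in\R^{d+1}
\]
vanishes at $(\tau^0,\omega^0)$. Its derivative in $\tau$ there is $(0,\dots,0,\epsilon(d+1)!)$. The derivative in $\omega$ of its first $d$ components is invertible, by Proposition~\ref{prop:example} with $j=1$ and $r=d$. The zero is therefore non-degenerate, and it persists as a zero $(\theta,\omega)$ for every nearby profile $u$.

At this zero, $f_u(\tau,\omega)=O(|\tau-\theta|^{d+1})$. Let $q(\tau)$ be the price component of $y_u(\tau,\omega)$. In \eqref{eq:ration}, only the first order condition of consumer $1$ is violated, and the error is $f_u\nu$. As the bordered Hessian is invertible, $z_u(q(\tau),\omega)=O(|\tau-\theta|^{d+1})$. Moreover $\partial_\tau y_u(\theta,\omega)$ is a non-zero vector of $\ker A$, so $q'(\theta)\neq0$. No smaller exponent is therefore possible at $q(\theta)$.
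\end{proof}

\section{Final remarks}
\label{sec:final}

Our results are compatible with Debreu's theorem, since the endowments we find lie in a set of measure zero. They show that this exceptional set cannot be removed by a generic choice of preferences unless utility has $\ell m+2$ derivatives. No finite degree of differentiability serves for economies of all sizes.

They also show that density is a poor guide to genericity in this problem. By Corollary~\ref{cor:threshold} and the density of smooth profiles, finiteness at all endowments holds on a dense subset of every $\cP_k$. For $k\leq\ell m$ it nevertheless holds only on a meagre subset of the open set $\cM$ of Theorem~\ref{thm:main}.

For $k=1$, Theorem~\ref{thm:C2} identifies the profiles where finiteness fails, up to a meagre set, as those with a critical endowment. We do not have a corresponding description for $2\leq k\leq\ell m$.

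\end{document}
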